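# A SHORT PROOF OF THE MINIMUM NUMBER OF THRESHOLD NEURONS FOR N-BIT PARITY

Claude

*Autonomous unpublished manuscript*

**Abstract** It is known that the smallest ordered network of threshold neurons computing the $N$-bit parity function has $\lceil\log_2(N+1)\rceil$ neurons. We prove the lower bound, for arbitrary real weights, in two short paragraphs. The outputs of the neurons select an input bit to flip, and one sum is computed in two ways around the resulting cycle. The argument needs no auxiliary lemma, induction or division into cases. It also gives the known stronger fact that the neurons of a parity network show at least $N+1$ different patterns of outputs.

**Key words:** Neural networks, threshold circuits, parity function, lower bounds

**AMS Mathematics Subject Classification:** 68Q06, 68Q17

## 1 Introduction

This note concerns the number of threshold neurons needed to compute the parity $x_1\oplus\dots\oplus x_N$ on the Boolean cube $B^N=\{0,1\}^N$, $N\ge1$. Put $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ for $t<0$. An *ordered neural network*, or threshold circuit, with $m$ neurons is given by

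$$b_l=\theta\Big(\sum_{i=1}^N w_{l,i}x_i+\sum_{j=1}^{l-1}v_{j,l}b_j-T_l\Big),\qquad l=1,\dots,m. \tag{1}$$

The weights and thresholds are arbitrary real numbers, the depth is unrestricted, and the output is $b_m$.

In [1], which develops the letter [2], Arslanov proves that the least possible $m$ for parity is $\lceil\log_2(N+1)\rceil$. The main step is Theorem 3 there: $m$ neurons compute neither the parity of $2^m$ bits nor its negation. In circuit theory the construction goes back to Kautz [6], and the exact bound to Wegener [8]. In [7] Uchizawa and Takimoto show that in a parity network the word $b_1\dots b_m$ takes at least $N+1$ values, which also implies the lower bound.

The simplest earlier proof known to us is by gate elimination, as in [1]. Even in its most economical form it has three parts.

1. A lemma says that fixing half of the inputs can make the first neuron constant. The fixed values are chosen from the signs of the weights, and there are two cases.
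2. That neuron is removed, which leaves a smaller network on a smaller cube.
3. An induction is run on parity and its negation together.

The proof below has none of these parts. It works with one network throughout and never examines the sign of a weight. It keeps only the observation that a neuron with constant predecessors is a threshold function of the inputs. (This comparison is made with the text of [1]. The papers [7, 8] are cited for their results, and we have not checked their proofs against ours.)

Two ingredients of the proof are classical. Giving each possible answer its own coordinate, and then changing that coordinate, is Cantor's diagonal device. The final cancellation is the summability obstruction of threshold logic [4]: a nonempty list of true points of a threshold function cannot have the same sum as an equally long list of false points. A related way of spending one variable on each term occurs in the inductive proof that a polynomial sign-representing parity on $\{1,2\}^N$ has at least $N+1$ terms [3]; see also [5, Lemma 12]. Our contribution is the walk on the cube that joins the two ingredients, which we have not met elsewhere.

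Section 2 recalls the construction and proves its minimality. Section 3 records what else the same proof gives.

## 2 Minimum ordered networks for the parity function

For completeness we begin with the known construction [1, 6]. Let $k=\lceil\log_2(N+1)\rceil$. The number $y=x_1+\dots+x_N$ is less than $2^k$, so it can be written with $k$ binary digits. Put

$$b_l=\theta\Big(y-\sum_{j=1}^{l-1}2^{k-j}b_j-2^{k-l}\Big),\qquad l=1,\dots,k. \tag{2}$$

If $b_1,\dots,b_{l-1}$ are the leading digits of $y$, then $y-\sum_{j<l}2^{k-j}b_j$ is the number formed by the remaining digits. It is at least $2^{k-l}$ exactly when the $l$-th digit is 1. Hence the neurons produce the digits of $y$ one after another, and $b_k$ is the parity.

We turn to the lower bound.

**Definition 1.** *The pattern of the network (1) at a vertex of $B^N$ is the word $b_1b_2\dots b_m$ formed by the outputs of its neurons at that vertex.*

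**Theorem 2.** *If $N\ge2^m$, then no ordered network with $m$ threshold neurons computes the $N$-bit parity function or its negation.*

**Proof.** Suppose that one does. Give each word $s\in\{0,1\}^m$ an input bit of its own, denoted $x_s$. Start at any vertex and repeat the step

$$\textit{read the current pattern } s \textit{ and flip the bit } x_s. \tag{3}$$

The cube is finite, so this walk enters a cycle. The output $b_m$ changes at every step, so there is a first neuron $b_l$ that is not constant on the cycle. Its predecessors are constant there, and hence on the cycle $b_l=\theta(S-T)$, where $S=\sum_i w_{l,i}x_i$ and $T$ is a constant.

Add up the changes of $S$ over those steps of the cycle that start with $b_l=1$. The total is *negative*, because each maximal run of such steps along the cycle leads from $S\ge T$ to $S<T$. But the total is *zero*, because these steps are exactly the flips of the bits $x_s$ with $s_l=1$, and the flips of any one bit cancel around a cycle. This is a contradiction. ∎

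So every parity network with $m$ neurons satisfies $N+1\le2^m$, that is, $m\ge\lceil\log_2(N+1)\rceil$. The network (2) is therefore minimum for every $N\ge1$. The case $N=2^m$ of Theorem 2 is Theorem 3 of [1].

As an illustration, take $m=1$ and suppose that $\theta(w_0x_0+w_1x_1-T)=x_0\oplus x_1$. Under rule (3) the vertex $x_0x_1$ moves around the square,

$$00\to10\to11\to01\to00.$$

The steps that start with output 1 are $10\to11$ and $01\to00$. Both must lower the weighted sum, yet they change it by $w_1$ and $-w_1$. This is the usual proof that XOR is not a threshold function. Rule (3) makes the same cancellation available for every $m$.

## 3 Some notes about patterns and dissections of the cube

The proof of Theorem 2 needs input bits only for the patterns that actually occur. It uses parity only to know that some neuron varies on the cycle. It therefore gives the following statement, which for parity networks is the theorem of [7].

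**Theorem 3.** *If the network (1) has different patterns at the two ends of every edge of $B^N$, then at least $N+1$ patterns occur.*

**Proof.** Suppose that at most $N$ patterns occur. Give each of them an input bit of its own and follow rule (3). The pattern changes at every step, so there is a first neuron that is not constant on the resulting cycle. As before, it equals $\theta(S-T)$ on the cycle, and the second paragraph of the proof of Theorem 2 applies word for word. ∎

The bound is attained by the network (2), whose patterns are the binary expansions of $0,1,\dots,N$.

In [1] two-layer perceptrons for parity are related to families of hyperplanes that avoid the vertices of $B^N$ and cut all its edges. Taking all $v_{j,l}=0$ in Theorem 3 shows that such a family distributes the vertices among at least $N+1$ regions. This is also sharp, as the hyperplanes $\sum_i x_i=j-\frac12$, $j=1,\dots,N$, show. It does not settle the questions of [1] on the least size of these perceptrons.

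The argument also locates an error in a network that is too small. For any network (1) with $N\ge2^m$, it shows that no neuron can vary on the cycle of the walk (3). The same bit is then flipped at every step of the cycle, so the walk ends by going back and forth along one edge. The output is the same at both ends of this edge, and so it differs from parity at one of them. The edge is found from the outputs of the neurons alone, without knowledge of the weights.

We leave two questions.

1. How many steps, as a function of $m$, can the walk (3) take before it reaches this edge?
2. Under the hypothesis of Theorem 3, must $N+1$ different patterns occur along a single shortest path between two opposite vertices?

## 4 Conclusions

The known minimum of $\lceil\log_2(N+1)\rceil$ threshold neurons for parity in ordered networks has been obtained without gate elimination. One walk and one cancellation replace the restriction lemma, the reduction of the network and the induction. The same argument yields the sharp bound of $N+1$ on the number of patterns in a parity network.
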